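# MIR Cuts and Random Market Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what mixed-integer rounding (MIR) cuts can achieve on the market split problem. This problem asks for a 0-1 solution of $m$ equations in $n$ variables whose coefficients are independent and uniform in $\{0,\dots,D-1\}$. For fixed $D\ge2$ and $m=O(n/\log n)$, we show that with high probability every branch-and-cut proof of infeasibility has size $2^{n^{\Omega(1)}}$. This holds even if the proof uses MIR cuts of any rank and branches on arbitrary split disjunctions. The instances are infeasible with high probability once $m\ge(2+\epsilon)n/\log_2n$. For these instances, a smaller branch-and-cut tree closes none of the integrality gap of the usual mixed-integer formulation.

## 1 Introduction

The market split problem of Cornuéjols and Dawande [5] asks whether the set

$$P=\{x\in Z^n : Ax=b,\ 0\le x\le\mathbf 1\},\qquad b=\lfloor A\mathbf 1/2\rfloor,$$

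is empty. The entries of the $m\times n$ matrix $A$ are independent and uniform in $\{0,\dots,D-1\}$, usually with $D=100$. The problem is commonly written as the mixed-integer program

$$\min\{\mathbf 1(v+v') : Ax+v-v'=b,\ v,v'\ge0,\ x\in\{0,1\}^n\}.\tag{1}$$

Dash, Günlük and Lodi [7] find that rank-1 MIR cuts close much of the integrality gap of many MIPLIB instances. On the market split instances **markshare1** and **markshare2**, however, more than 85,000 cuts each close none of it. We prove that, asymptotically, neither cuts of higher rank nor general branching can repair this. Below, $\log$ denotes the natural logarithm.

**Theorem 1** *Fix $D\ge2$ and $\Gamma>0$. There is a $\kappa>0$ such that, for $1\le m\le\Gamma n/\log n$, the following holds with probability $1-o(1)$.*

*(i) Every branch-and-cut proof of $P=\emptyset$ that uses MIR cuts and split disjunctions has size at least $2^{n^\kappa}$.*

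*(ii) Every such branch-and-cut tree for (1) of smaller size has lower bound $0$.*

A fixed 0-1 vector satisfies each equation with probability $O(n^{-1/2})$. Hence, when $m\ge(2+\epsilon)n/\log_2n$, with high probability $P$ is empty and (1) has a positive optimum. The theorem covers every fixed multiple of this number of rows. It also covers branching after a lattice reformulation as in Aardal et al. [1], since the resulting disjunctions are split disjunctions.

The exponent $\kappa$ is small and we do not optimize it. We do not treat $m$ linear in $n$, which is what the rule $n=10(m-1)$ of [5] gives when extended to large $m$.

Chvátal [4] proved that random knapsack problems with exponentially large coefficients are hard for a class of algorithms that branch on variables. Pudlák [23] proved exponential lower bounds for Chvátal–Gomory proofs by interpolation, and Dash [6] extended them to split cuts. Cutting plane lower bounds are also known for random formulas of logarithmic width [11, 18] and for random clique formulas in binary encoding [8].

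The closest result to ours is due to Gläser and Pfetsch [15]. They obtain bounds of the form $2^{n^{\Omega(1)}}$ for general branching on clique-coloring programs and on random formulas of logarithmic width. Those systems have many sparse constraints. A market split system has few constraints, all dense and with bounded coefficients.

Our proof writes the integer solutions of $Ax=b$ as differences $\xi-\zeta$ and applies Razborov's approximation method [24]. For this, $\xi$ and $\zeta$ should resemble vectors with independent coordinates. The main difficulty is that a polynomial of degree two can detect $m$ dense equations. We use some 0-1 variables to satisfy the equations approximately, and we correct the remaining error with a sparse random perturbation that the approximators cannot see.

Section 2 converts branch-and-cut proofs to a combinatorial form. Section 3 constructs the approximators, and Section 4 derives a general lower bound from them. Section 5 verifies its hypothesis for the market split problem.

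## 2 Branch-and-cut proofs

A *split cut* for a polyhedron $Q$ is a rational inequality valid for both $Q\cap\{\alpha x\le\beta\}$ and $Q\cap\{\alpha x\ge\beta+1\}$, where $\alpha$ and $\beta$ are integral. Every MIR cut is a split cut [7, Section 2.3].

A *branch-and-cut tree* starts from the continuous relaxation. At each node it adds split cuts one after another, and may then branch on a split disjunction. Its *size* is the number of cuts plus the number of leaves. It is a *proof* of $P=\emptyset$ if every leaf polyhedron is empty.

A cut $cx\le d$ with $c$ integral can be replaced by branching on $cx\le\lfloor d\rfloor$, since one more branching refutes the other side. A proof of size $S$ therefore gives a proof without cuts that has at most $2S$ leaves.

Let $U,W\subset Z^n$ be finite. As in [14], a *triangle* is a set $\{(\xi,\zeta)\in U\times W:F(\xi)>G(\zeta)\}$, where $F,G$ are real functions. The pairs for which $x=\xi-\zeta$ violates a given linear inequality form a triangle. We call the triangles given by the constraints of $P$ the *axioms*. A *derivation* is a sequence of triangles, each an axiom or contained in the union of two earlier ones.

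The next lemma combines the recursion on the smaller subtree used in [10, 15] with the binary search of [15].

**Lemma 2** *Suppose $|U|+|W|\le2^\ell$ with $\ell\ge2$. If $P=\emptyset$ has a proof without cuts with $S$ leaves, then $U\times W$ has a derivation of length at most $(2n+2)S(3\ell)^{\log_2S}$.*

**Proof** Let $T=\{F>G\}$. We first show that if $U\times W$ can be derived in $L$ steps with the complement of $T$ as an extra axiom, then $T$ can be derived in $3\ell L$ steps without it.

We may assume that $F$ and $G$ are $\ell$-bit integers. Let $F_j,G_j$ be the numbers formed by their first $j$ bits, and let $T_j=\{F_j>G_j\}$. Then $T_0=\emptyset$, $T_\ell=T$ and $T_j=T_{j-1}\cup E_j$. Here $E_j$ is the set where $F_{j-1}=G_{j-1}$ and the $j$th bits of $F$ and $G$ are $1$ and $0$.

For any triangle $T'=\{F'>G'\}$, the set $T_{j-1}\cup(E_j\cap T')$ is a triangle. To see this, take $F',G'$ with values in $(0,1/2)$. Add $F'$ to $F_{j-1}$ when the $j$th bit of $F$ is $1$. Add $G'$ to $G_{j-1}$ when the $j$th bit of $G$ is $0$, and add $1/2$ otherwise.

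Apply this operation to every line of the derivation. It preserves the inclusions, sends the extra axiom to $T_{j-1}$, and sends any other axiom $T'$ into $T_{j-1}\cup T'$. It thus derives $T_j$ from $T_{j-1}$ in $2L$ steps, which proves the claim.

We now use induction on $S$, for an arbitrary system of inequalities. For $S=1$, add up a Farkas certificate with at most $n+1$ terms. Otherwise, the two branching inequalities at the root have complementary triangles. The claim, applied to the smaller subtree, derives the extra axiom needed by the larger one. So the length satisfies $L(S)\le3\ell L(S_1)+L(S-S_1)$ with $S_1\le S/2$, and the bound follows. ∎

## 3 Ordered pairs on a product of paths

Throughout, $n$ is large and $R$ is a fixed positive integer. Implicit constants may depend on $D$, $\Gamma$ and $R$. We let $K$ be a small fixed power of $n$, rounded up. The exponent in $K^{O(1)}$ is always absolute.

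### 3.1 The model

Let $I=I_1\cup I_2$ be a set of at most $n$ coordinates. For $i\in I$, take the path with vertices $-2L_i,\dots,2L_i$, where $L_i=\lceil\log n\rceil$ on $I_1$ and $L_i=R$ on $I_2$. Write its even vertices as $2u_i$ and its odd vertices as $2w_i+1$. Its edges are then the pairs with $u_i-w_i\in\{0,1\}$.

On $I_2$ all edges have equal probability. On $I_1$ the edges $\pm\{j-1,j\}$, $j\ge1$, have probability proportional to $e^{-16j}$. Let $\pi$ be the resulting product distribution of $(u,w)$, with marginals $\mu$ on $\Omega$ and $\nu$ on $\Omega'$. We call $u$ and $w$ *adjacent* if $u-w\in\{0,1\}^I$. A function has *degree* at most $k$ if it is a sum of functions of at most $k$ coordinates each.

We use three facts. Like everything in Sections 3 and 4, they also hold with $u$ and $w$ exchanged.

- Given one endpoint, each incident edge has conditional probability at least a constant $p_0>0$.
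- The chain $u_i\to w_i\to u_i'$ has spectral gap at least a constant $\lambda>0$, by Cheeger's inequality.
- There is a $\theta=\Omega(1/\log n)$ such that, for all $X\subseteq\Omega$ and $Y\subseteq\Omega'$,

$$\pi(X\times Y)\le\mu(X)^{1/2+\theta}\nu(Y)^{1/2}.\tag{2}$$

Inequality (2) follows from the spectral gap and hypercontractivity [21, Chapter 10]. The latter says that if all one-coordinate probabilities are at least $p$, then the noise operator $T_\rho$ is a contraction from $L^{q/(q-1)}$ to $L^2$ for $q>2$ and $\rho\le(q-1)^{-1/2}p^{1/2-1/q}$. Here $p=n^{-O(1)}$.

### 3.2 Covers

A *cover* of a set $E$ of adjacent pairs is a pair of sets $(X,Y)$ such that $u\in X$ or $w\in Y$ for every $(u,w)\in E$. Its *weight* is $\mu(X)+\nu(Y)$. The next lemma is a quantitative form, for our graphs, of the removal lemma of Friedgut and Regev [12]. Its auxiliary variable is of the kind used in [3].

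**Lemma 3** *There is a constant $C_0$ with the following property. If $E$ has no cover of weight at most $\delta<1$, then some distribution $Q$ on adjacent pairs has the same marginals as a distribution on $E$ and satisfies $\mathrm{KL}(Q\|\pi)\le C_0\log(1/\delta)$. In particular, if $\pi(X\times Y)<\delta^{C_0}$, then the adjacent pairs in $X\times Y$ have a cover of weight at most $\delta$.*

**Proof** By the max-flow min-cut theorem, some distribution on $E$ has marginals bounded by $\mu/\delta$ and $\nu/\delta$. Among the distributions on adjacent pairs with these marginals, let $Q$ minimize $\mathrm{KL}(Q\|\pi)$.

Given $(u,w)$, choose an endpoint $v_i$ of each edge independently. On $I_1$, choose the endpoint nearer to $0$ with probability $5/8$. On $I_2$, number the edges $1,\dots,4R$ from the left, and choose the left endpoint of edge $e$ with probability $1/2+\epsilon_e$, where $\epsilon_e=31^{e-4R}/4$.

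Write $\mathrm{KL}(\cdot)$ for the divergence between the laws induced by $Q$ and by $\pi$. We claim that, for a constant $\eta<1/2$,

$$\mathrm{KL}(v|u)\le\eta\,\mathrm{KL}(w|u),\qquad \mathrm{KL}(v|w)\le\eta\,\mathrm{KL}(u|w).\tag{3}$$

By the chain rule and convexity, it suffices to treat one coordinate with one endpoint fixed. We may assume that this endpoint has two edges. The variable $v_i$ reveals them with probabilities $a\ge a'$, and otherwise equals the fixed endpoint.

This channel is a mixture of three. With weight $a'$ it reveals the edge. With weight $2(a-a')$ it reveals the first edge with probability $1/2$ and never the second. With the remaining weight it reveals nothing.

Let the first edge have probabilities $q$ and $q_0$ under the two laws, and let $d$ denote binary divergence. The input divergence is $F=d(q\|q_0)$. The output divergence is at most $a'F+2(a-a')G$, where $G=d(\frac q2\|\frac{q_0}2)$.

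On $I_2$ we have $q_0=1/2$ and $(F/2-G)''=1/(2(1-q)(2-q))\ge1/4$. Therefore $F/2-G\ge(q-\frac12)^2/8\ge F/32$. As $a=1/2+\epsilon_e$ and $a'=1/2-31\epsilon_e$, the output divergence is at most $(1/2-\epsilon_e)F$.

On $I_1$, the vertex $0$ has $a=a'=3/8$. Elsewhere $a=5/8$, $a'=3/8$ and $q_0/(1-q_0)=e^{16}$. The $\chi^2$ bound gives $G\le2(q-q_0)^2$. Hoeffding's bound [17] gives $F\ge(q-q_0)^2\log\frac{q_0}{1-q_0}$. So the output divergence is at most $7F/16$, and (3) follows.

Now resample $u$ and $w$ independently given $v$. The new pair is adjacent and has the same marginals. Under $\pi$, the vectors $u$ and $w$ are already independent given $v$. The minimality of $Q$ and (3) give

$$\mathrm{KL}(u,w)\le\mathrm{KL}(u,v)+\mathrm{KL}(w,v)\le2\log(1/\delta)+2\eta\,\mathrm{KL}(u,w).$$

This proves the first statement. If $E\subseteq X\times Y$, then $Q$ is supported on $X\times Y$, so $\mathrm{KL}(Q\|\pi)\ge-\log\pi(X\times Y)$. ∎

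### 3.3 Reducing sensitivity

Let $f$ on $\Omega$ and $g$ on $\Omega'$ take values in the extended reals. The pair $(f,g)$ is *ordered* if $f(u)\le g(w)$ for all adjacent $u,w$. A *move* changes one coordinate by $\pm1$. The *sensitivity* of $f$ at $u$ is the number of moves from $u$ that change $f$. From now on $\delta=\exp(-K^3)$.

**Lemma 4** *For every ordered pair $(f_0,g_0)$ there is an ordered pair $(f,g)$ with $\mu(f<f_0)\le2\delta$ and $\nu(g>g_0)\le2\delta$, such that $f$ and $g$ have sensitivity $K^{O(1)}$ outside sets of measure $O(n\delta)$.*

**Proof** *Step 1: few values.* Put $\epsilon=\delta^{2C_0/\theta}$. Divide the values of $f_0$ and $g_0$ into $O(1/\epsilon)$ consecutive blocks. Each block is either a single value or is taken by $f_0$ with probability at most $\epsilon$. Let $E$ consist of the adjacent pairs whose two values lie in the same non-singleton block. By (2) and Cauchy–Schwarz, $\pi(E)\le\epsilon^\theta$.

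Suppose $E$ has no cover of weight at most $\delta$, and take $Q$ from Lemma 3. The block number of $f_0(u)$ never exceeds that of $g_0(w)$, and the two have equal means under $Q$. So $Q$ is supported on $E$, which contradicts the bound on its divergence.

Round $f_0$ up and $g_0$ down within their blocks, and set them to $-\infty$ and $+\infty$ on a cover of $E$. We obtain an ordered pair $(f_1,g_1)$ with values in a set $V\ni\pm\infty$ of size $M=\exp(K^{O(1)})$.

*Step 2: a maximal pair.* Let $r:V\to\{1,\dots,M\}$ be the rank function. Choose an ordered $V$-valued pair $(f,g)$ that maximizes

$$E_\mu r(f)-E_\nu r(g)-(2M/\delta)\big(\mu(f<f_1)+\nu(g>g_1)\big).$$

Comparison with $(f_1,g_1)$ shows that the last bracket is at most $\delta$.

Put $\delta_1=\delta^2/(3M^2)$ and $\tau=\delta_1^{C_0}$. Let $Y(u)$ be the set of $w$ adjacent to $u$ with $g(w)=f(u)$. Call $u$ *tight* if $\pi(Y(u)\mid u)\ge\tau$.

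Raise $f$ by one rank at every point that is not tight. The pairs that are now out of order lie in $M$ product sets, each of $\pi$-measure below $\tau$. By Lemma 3, we can restore the order by assigning infinite values on a cover of weight $M\delta_1$. This costs at most $(3M/\delta)M\delta_1=\delta$. By maximality, the points that are not tight have measure at most $\delta$. So, outside a set of measure $O(n\delta)$, a point and all points one move away from it are tight.

*Step 3: sensitivity.* For a move $u\to u'$ in coordinate $i$, let $w_i^*$ be the common neighbor of $u_i$ and $u_i'$. If $f(u')>f(u)$, then $w_i\ne w_i^*$ throughout $Y(u)$. A tight point thus has $O(\log(1/\tau))$ increasing moves.

For decreasing moves we adapt the coding argument of [22]. Let $B$ be the set of tight points having $N$ coordinates, each with a decreasing move to a tight point. Draw $(u,w)$ from $\pi$. Put each coordinate into a set $J$ independently with probability $s=0.01/\log(1/\tau)$, and reveal $z=(J,u_{I\setminus J},w_J)$. Let $g(z)$ be the minimum of $g(w')$ over all $w'$ that agree with $w$ on $J$ and are adjacent to $u$ off $J$.

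By Shearer's and Jensen's inequalities, a set of product measure at least $\tau$ has a projection onto $J$ of expected measure at least $\tau^s\ge0.99$. Fix $u\in B$. With probability at least $0.99$, the vector $w_J$ extends to a member of $Y(u)$, and then $g(z)=f(u)$.

Call one of the $N$ coordinates *marked* if $i\in J$ and $w_i=w_i^*$. Call it *forced* if, in addition, $w_{J\setminus i}$ extends to a member of $Y(u')$. Coordinates are marked independently with probability at least $sp_0$, and a marked one is forced with probability at least $0.99$. So for large $sN$, with probability at least $1/2$, we have $g(z)=f(u)$ and at least $sp_0N/4$ forced coordinates.

If $i$ is forced, every $\hat u$ consistent with $z$ with $\hat u_i=u_i'$ satisfies $f(\hat u)\le f(u')<f(u)$. In the situation just described, the event $f=g(z)$ therefore occurs, although its probability given $z$ is $e^{-\Omega(sN)}$. Hence $\mu(B)\le2e^{-\Omega(sN)}$, which is at most $\delta$ for some $N=K^{O(1)}$. The argument for $g$ is symmetric. ∎

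### 3.4 Polynomial approximation

For a function $f$ with values in a finite set $V$, let $\mathbf e_f(u)\in R^V$ be the unit vector indexed by $f(u)$. Call $f$ *simple* if $\|p-\mathbf e_f\|_{L^{12}(\mu)}\le e^{-K}$ for some $R^V$-valued $p$ of degree $K^{O(1)}$.

**Lemma 5** *The functions given by Lemma 4 are simple.*

**Proof** We first bound the high-degree part of $\mathbf e_f$, using the sensitive trees of Gopalan, Servedio, Tal and Wigderson [16]. Let $N$ be the sensitivity bound and put $j=K^2$. For $|J|=j$, fixing $u_{I\setminus J}$ and $w_J$ leaves $u$ in a Boolean cube. Call this cube *full* if it has dimension $j$ and the alternating sum of $\mathbf e_f$ over it is nonzero.

In a full cube, take a largest tree whose edges have distinct directions and all change $f$. Let $J_1$ be its set of directions. No vertex of the tree is sensitive in a direction of $J\setminus J_1$. By repeating this observation, every translate of the tree along $J\setminus J_1$ is a tree of the same kind. Some assignment to $J_1$ leaves a nonzero alternating sum over $J\setminus J_1$, and we recurse on that subcube.

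Let $u^*$ be the point of the cube that agrees, on each successive set of directions, with the root of the corresponding tree. The cube can be recovered from $u^*$ by traversing the first tree, setting $J_1$ to its assignment, and continuing. If all its points have sensitivity at most $N$, there are at most $(16N)^j$ such descriptions. A cube containing $u^*$ has probability at most $p_0^{-j}\mu(u^*)$. Thus

$$\sum_{|J|=j}\Pr[\text{the cube is full}]\le(16N/p_0)^j+(n/p_0)^jO(n\delta).$$

Let $\mathcal L_i$ be the identity minus the transition operator of $u_i\to w_i\to u_i'$. The probability that the cube is full is at least $\langle\mathbf e_f,\prod_{i\in J}\mathcal L_i\mathbf e_f\rangle$. The left side is therefore at least $\lambda^j\binom dj\|\mathbf e_f^{>d}\|_2^2$. For some $d=O(Nj)$ we obtain $\|\mathbf e_f^{>d}\|_2\le2^{-K^2}$.

Let $T=T_{1-s}$ with $s=2^{-24}/d$. The function $(1-T)^K\mathbf e_f$ has $L^2$ norm $O(2^{-24K})$ and supremum norm at most $2^K$. Its $L^{12}$ norm is therefore $O(8^{-K})$. So $\mathbf e_f$ is that close to $Th$ for some $h$ with $\|h\|_\infty\le2^K$.

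We finish with a conformal change of variable, as in [9]. By Stein's interpolation theorem [25, Chapter III], $T_{e^{-z}}$ is a contraction on $L^{12}$ for $|\arg z|\le\pi/12$. This extends to Hilbert-valued functions.

For a small absolute constant $a>0$, the map $\phi(z)=1-(1-z)^a$ sends the unit disc into $\{e^{-z}:|\arg z|\le\pi/12\}\cup\{0\}$. As $\phi(0)=0$, the $l$th Taylor coefficient of $T_{\phi(z)}h$ has degree at most $l$. By Cauchy's estimate its $L^{12}$ norm is at most $2^K$. Evaluate the series at $z=1-s^{1/a}$ and truncate it after $K^{O(1)}$ terms. ∎

## 4 A lower bound for derivations

Partition $I$ into *cells* of one or two coordinates. For a cell $C$ with space $\Omega_C$ and distribution $\mu_C$, let $M_C$ be the Metropolis chain

$$M_C(a,a')=|\Omega_C|^{-1}\min\{1,\mu_C(a')/\mu_C(a)\}\qquad(a'\ne a).$$

**Definition 6** *A $(k,s)$-source for $\mu$ consists of a random state $\omega$ and a random point $\tilde u\in\Omega$ with two properties.*

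*(S1) $|Eq(\tilde u)-E_\mu q|\le0.1\|q\|_{L^2(\mu)}$ for every $q$ of degree at most $k$.*

*(S2) With probability $1-o(1)$ the state is regular. This means that it determines a point $u(\omega)\in\Omega$, that the cells of $\tilde u$ are independent given $\omega$, and that $\Pr[\tilde u_C=a\mid\omega]\le sM_C(u_C(\omega),a)$ for $a\ne u_C(\omega)$.*

Only the perturbed point $\tilde u$ has to resemble $\mu$. The point $u(\omega)$ may satisfy many equations. A related notion of local coupling appears in [2].

In the next lemma $k=n^c$ and $s=n^{-c}$ for a fixed $c>0$, and $K$ is a sufficiently small power of $n$.

**Lemma 7** *Given a source, each simple $f$ has a counterpart $f^\flat(\omega)$ with the following properties.*

*(i) If $f$ depends on one coordinate, then $f^\flat(\omega)=f(u(\omega))$ for regular $\omega$.*

*(ii) If three simple functions satisfy a relation outside a set of measure $2\delta$, then their counterparts satisfy it on all regular states outside a set of probability $e^{-K/3}$.*

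*(iii) If $f^\flat\in V'$ with probability $1-o(1)$, then $\mu(f\in V')>1/2$.*

**Proof** Let $p$ approximate $\mathbf e_f$ and have degree at most $d=K^{O(1)}$. In case (i) take $p=\mathbf e_f$. Let $f^*(u)$ index a unit vector nearest to $p(u)$.

Let $\sigma$ be the law of $\tilde u$, and put $M^t=\bigotimes_C((1-t)\mathrm{Id}+tM_C)$ for $0\le t\le1$. The operators $M^t$ and $M_C$ are contractions on $L^2(\mu)$ and at most double degrees. So each $\sigma'\in\{\sigma M^t,\sigma M_C\}$ satisfies $E_{\sigma'}q\le2\|q\|_2$ for $q$ of degree at most $6d$. Apply this to

$$q=(\|p\|^2-1)^2+\sum_ap_a^2(1-p_a)^2.$$

This function has $L^2(\mu)$ norm $O(e^{-2K})$ and is at least a constant times $\|p-\mathbf e_{f^*}\|^2$. Hence

$$E_{\sigma'}\|p-\mathbf e_{f^*}\|^2=O(e^{-2K}).\tag{4}$$

Let $S(u)$ be the sum over all cells of the probability that a step of $M_C$ from $u$ changes $f^*$. Suppose that $B=\{S>5d^2\}$ has $\sigma(B)\ge e^{-K/2}$. Following the polynomial method of [20], consider

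$$\varphi(t)=E_\sigma\big[\langle\mathbf e_{f^*},M^tp\rangle\mid B\big].$$

This is a polynomial in $t$ of degree at most $d$. By (4) it is bounded by $2$ on $[0,1]$, so Markov's inequality for polynomials gives $|\varphi'(0)|\le4d^2$. But (4) also gives $\varphi'(0)=-E_\sigma[S\mid B]+o(1)$. This contradiction shows that $\sigma(B)<e^{-K/2}$.

Thus $E[S(\tilde u)\mid\omega]\le5d^2+1$ outside a set of states of probability $ne^{-K/2}$. For regular states, (S2) and the Efron–Stein inequality give

$$\mathrm{Var}(\mathbf e_{f^*}(\tilde u)\mid\omega)\le4s\,E[S(\tilde u)\mid\omega].$$

Define $f^\flat(\omega)$ as the most likely value of $f^*(\tilde u)$. On the remaining regular states this value has conditional probability at least $0.9$. Part (i) is immediate from (S2).

For (ii), let $p,p',p''$ be the three approximations. Let $q$ be the sum of $(p_ap'_{a'}p''_{a''})^2$ over the triples that violate the relation. Then $\|q\|_2=O(e^{-2K})$. With (4), this shows that the starred functions violate the relation with $\sigma$-probability $O(e^{-2K})$. Outside the exceptional states, all three agree with their counterparts with conditional probability at least $0.7$. This proves (ii).

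For (iii), let $q=\sum_{a\in V'}p_a^2$. Then $E_\sigma q\ge0.9-o(1)$, and (S1) gives $\mu(f\in V')\ge0.8-o(1)$. ∎

**Theorem 8** *Suppose there are $(n^c,n^{-c})$-sources for $\mu$ and $\nu$, for a fixed $c>0$. Suppose their regular states determine vectors $\xi,\zeta\in Z^n$ that extend $u,w$ by entries in $\{0,\pm1\}$. Suppose that every difference $x=\xi-\zeta$ satisfies $Ax=b$ and $0\le x_i\le1$ for $i\notin I$. Then every branch-and-cut proof of $P=\emptyset$ has size $2^{n^{\Omega(1)}}$.*

**Proof** Let $U$ and $W$ be the sets of these vectors. By Lemma 2, it suffices to rule out a derivation of $U\times W$ of length at most $e^{K/4}$.

For each line $\{F>G\}$ of such a derivation, we construct an ordered pair $(f,g)$ of simple functions with

$$F(\xi)\le f^\flat,\qquad G(\zeta)\ge g^\flat\tag{5}$$

on all regular states that have not been discarded. For an empty axiom take constant functions. The other axioms are $\{u_i>w_i+1\}$ and $\{-u_i>-w_i\}$, whose defining functions already form ordered pairs.

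Suppose $\{F>G\}\subseteq\{F_1>G_1\}\cup\{F_2>G_2\}$. As in [19], define

$$\phi(s_1,s_2)=\max\{F(\xi):\xi\in U,\ F_1(\xi)\le s_1,\ F_2(\xi)\le s_2\},$$

with $\max\emptyset=-\infty$. This function is nondecreasing, $F\le\phi(F_1,F_2)$ and $G\ge\phi(G_1,G_2)$. The pair $(\phi(f_1,f_2),\phi(g_1,g_2))$ is ordered, and we apply Lemma 4 to it to get $(f,g)$. By Lemmas 5 and 7(ii), (5) holds after we discard states of probability $e^{-K/3}$ on each side.

The total discarded probability is $o(1)$. On the last line, $a=\min F$ exceeds $\max G$. Lemma 7(iii) gives $\mu(f\ge a)>1/2$ and $\nu(g<a)>1/2$. Some adjacent pair then has $f(u)>g(w)$, a contradiction. ∎

## 5 Sources for the market split problem

Divide the columns into four sets $Y,Y',I_1,I_2$. Each of the first three consists of $\lfloor n/8\rfloor$ pairs of columns. The cells are the pairs in $I_1$ and the single columns in $I_2$.

We construct both sources at once. Put $(Q,h,o)=(Y,0,\lceil A_Y\mathbf 1/2\rceil)$ for $\mu$, and $(Q,h,o)=(Y',\frac12,b-\lfloor A_Y\mathbf 1/2\rfloor)$ for $\nu$. In both cases we write $u$ and $\mu$. Note that $u_i+h$ has mean zero. Every state will come with a vector $y\in\{0,1\}^Q$ such that

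$$X(u):=A_Iu+o=A_Qy.\tag{6}$$

For solutions $(u,y)$ and $(w,y')$ on the two sides, put $\xi=(u,\mathbf 1-y,0)$ and $\zeta=(w,0,-y')$. Then $A(\xi-\zeta)=b$, as Theorem 8 requires.

We can write $X(u)=A_I(u+h\mathbf 1)+\bar o+\chi$. Here $\bar o$ does not depend on $A_I$ and satisfies $\|\bar o-A_Q\mathbf 1/2\|_\infty\le1$. The entry $\chi_j$ is $\pm h/2$, according to the parity of the $j$th row sum of $A$.

### 5.1 Approximate solutions

The first lemma combines a second moment calculation, as in [26], with the concentration argument of Frieze [13].

**Lemma 9** *There is a constant $0<c\le0.05$, depending only on $D$ and $\Gamma$, such that for every fixed $g$ with $\|g\|\le n(\log n)^{-1/4}$ and $\|g\|_\infty\le n^{0.55}$,*

$$E\min_{y\in\{0,1\}^Q}\|A_Q(y-\mathbf 1/2)-g\|^2=O(n^{2-4c}).$$

**Proof** Choose exactly one column from each pair. After scaling, we must bound $\min\|Gs-g\|^2$ over sign vectors $s$, where $G$ has independent, symmetric, bounded entries of variance one.

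We first replace $G$ by a Gaussian matrix, one entry at a time (Lindeberg's method). Let $\beta=n^{-0.8}$ and $r=Gs-g$. The function $-\beta^{-1}\log\sum_se^{-\beta\|r\|^2}$ is within $n^{1.8}$ of the minimum. Its fourth derivative in an entry of row $j$ is $O(\beta^3\langle r_j^4\rangle+\beta)$, where $\langle\cdot\rangle$ is the average with weights $e^{-\beta\|r\|^2}$.

Deleting the factor $e^{-\beta r_j^2}$ from the weights can only increase $\langle r_j^4\rangle$, and makes the weights independent of row $j$. So this average has expectation $O(n^{2.2})$ along each interpolation. The first three moments of the entries agree, so the total change is $O(n^{1.8})$.

Now let $G$ be Gaussian with $N\le n$ columns. Suppose $\|g\|\le\epsilon n$, where $n^{-0.1}\le\epsilon=o(1)$, and $N\ge C(\epsilon^{1/2}n+m\log(1/\epsilon))$ for a large absolute constant $C$. We claim that $\min\|Gs-g\|\le\epsilon^{3/2}n$ with probability at least $1-\exp(-n^{0.1})$.

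Count the $s$ with $\|Gs-g\|\le\epsilon^2\sqrt{Nm}$, and put $a=\|g\|/\sqrt N+\epsilon^2\sqrt m$. For two sign vectors with normalized inner product $\rho$, consider their joint probability divided by the product of their probabilities. This ratio is at most $(1-\rho^2)^{-m/2}e^{|\rho|a^2}$. It is also at most $(O(1)/\epsilon^2)^me^{a^2/2}\le e^{N/8}$.

Use the first bound for $|\rho|\le1/2$ and the second otherwise. The count is then positive with probability at least $\exp(-O(1+a^4/N))$. The minimum is a $\sqrt N$-Lipschitz function of $G$. Gaussian concentration therefore bounds it by $\epsilon^2n+O(a^2+n^{0.6})\le\epsilon^{3/2}n$ with the claimed probability.

Apply the claim to successive blocks of columns, each time with the current residual as the target. Start with $\epsilon=\Theta((\log n)^{-1/4})$ and stop when $\epsilon\le n^{-2c}$. The blocks need $o(n)+O(cm\log n)$ columns in total, which are available if $c$ is small. Put any surplus into the first block. The failure events contribute negligibly to the expectation. ∎

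### 5.2 The construction

Let $\mathcal G$ be the set of $g\in R^m$ within distance $n$ of $A_Q\mathbf 1/2$ and within distance $n^{1-c}$ of some $A_Qy$. Let $y(g)$ be a nearest choice, and put $e(g)=A_Qy(g)-g$. These depend only on $A_Q$.

Let $B$ have one column $B_i$ for each pair in $I_1$, equal to the difference of the two columns of $A$. Let $\mathcal E$ be the event that both of the following hold.

- Every set of $j$ centered columns of $A_{I_1}$ has squared operator norm $O(m+j\log(en/j))$.
- $B_{-i}B_{-i}^T\succeq\Omega(n)\,\mathrm{Id}$ for all $i$, where $B_{-i}$ omits column $i$.

With suitable constants depending only on $D$, this event has probability $1-o(1)$. This follows from the standard singular value bounds [27, Theorems 4.4.5 and 4.6.1] and a union bound.

On $\mathcal E$ define $\eta(g)=B^T(BB^T)^{-1}e(g)$, so that $B\eta(g)=e(g)$. Put $\eta_0=n^{-c/2}$ and $\mathcal G_0=\{g\in\mathcal G:\|\eta(g)\|_\infty\le\eta_0\}$.

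We imitate the small real vector $\eta$ by a sparse integer vector. Let $t=\lceil c'\log n\rceil$. Several bounds below have the form $C^t$ with $C$ absolute, and we choose $c'>0$ so that all of them are at most $n^{c/8}$. The constant $R$ is chosen after $c'$.

Let $P_0$ give probability $n^{-c/4}$ to each of $\pm1,\dots,\pm t$, and the remaining probability to $0$. With $\ell_z$ the Lagrange polynomials for the nodes $-t,\dots,t$, put

$$P_\eta(z)=\sum_{z'}P_0(z')\,\ell_z(z'+\eta).$$

For complex $|\eta|\le1$ we have $\sum_z|P_\eta(z)-P_0(z)|\le C^t|\eta|$. So $P_\eta$ is a probability distribution for real $|\eta|\le\eta_0$. Write the law of $z-\eta$ as $P_0+\Delta_\eta$. By construction, $\Delta_\eta$ annihilates all polynomials of degree at most $2t$.

Take $g$ from Lebesgue measure on $\mathcal G_0$, take $\tilde u\sim\mu$, and take independent $z_i\sim P_{\eta_i(g)}$. Obtain $u$ from $\tilde u$ by adding $(z_i,-z_i)$ to the $i$th pair of $I_1$. Restrict this measure to the event $X(u)=A_Qy(g)$ and normalize it. The state is $\omega=(g,u)$.

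The law of $\tilde u$ is proportional to $\mu(\tilde u)Z(X(\tilde u))$. Here $Z$ is the measure on $Z^m$ obtained, before the restriction, as the image of $(g,z)$ under the map

$$A_Qy(g)-Bz=g-B(z-\eta(g)).$$

Its total mass is at most the volume of a ball of radius $n$, which is $n^{m/2}e^{o(n)}$. If the law of $z-\eta$ did not depend on $g$, then $Z$ would have density close to $1$ in the relevant region. We show that tests of low degree behave as if this were the case.

### 5.3 Gaussian tests

Call $u$ *typical* if the frequency of each value on $I_2$ is within a factor $1\pm10^{-5}$ of its probability. Define

$$\bar x=A_{I_1}(u+h\mathbf 1)_{I_1}+\tfrac{D-1}2\sum_{i\in I_2}(u_i+h)\mathbf 1+\bar o,\qquad v=\tfrac{D^2-1}{12}\sum_{i\in I_2}(u_i+h)^2+\tfrac{h^2}4.$$

For typical $u$ we have $v=\Theta(R^2n)$, with constants independent of $R$.

Let $\gamma_\tau$ be the density of $N(0,\tau\,\mathrm{Id})$, and let $H_\alpha$ be the orthonormal Hermite polynomials of $N(\bar x,v\,\mathrm{Id})$. For a finite signed measure or bounded density $\Phi$, put

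$$\hat\Phi_\alpha=\int H_\alpha(x)\gamma_v(x-\bar x)\,d\Phi(x),\qquad\|\Phi\|_\rho^2=\sum_\alpha\rho^{2|\alpha|}\hat\Phi_\alpha^2,\qquad|\Phi|_J^2=\sum_{|\alpha|\le J}\hat\Phi_\alpha^2.$$

By Mehler's formula, $\|\Phi\|_\rho^2$ is the mean of $(\Phi*\gamma_{(1-\rho^2)v})^2$ under $N(\bar x,\rho^2v\,\mathrm{Id})$. We take $J=\lfloor n^{c/100}\rfloor$.

**Lemma 10** *Let $R$ be large enough. On $\mathcal E$, we have $\|Z\|_{1/2}\le2$ for every typical $u$. Moreover, over $A$ and $u\sim\mu$,*

$$E\big[\,|Z-1|_J^2\,;\ \mathcal E,\ u\text{ typical}\big]=o(1).$$

**Proof** Expand the product of the measures $P_0+\Delta_{\eta_i}$ to write $Z=\sum_TZ_T$, where $T$ is the set of indices that use $\Delta$. Write $j=|T|$. Let $z^0$ have independent $P_0$ entries off $T$ and zero entries on $T$.

*Three Gaussian estimates.* If $|\Phi|\le1$, then Bessel's inequality shows that the tensor of $L$th derivatives of $\Phi*\gamma_\tau$ has squared Euclidean norm at most $L!/\tau^L$. Let $\partial^l=\prod_{i\in T}(B_i\cdot\nabla)^{l_i}$ and $L=\sum l_i$. Since the tensor is symmetric,

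$$|\partial^l(\Phi*\gamma_\tau)(x)|\le\prod_{i\in T}(\|B_T\|^2/\tau)^{l_i/2}\sqrt{l_i!}.\tag{7}$$

If $\Phi$ and $x$ are independent of $B_T$, we have the better bound

$$E|\partial^l(\Phi*\gamma_\tau)(x)|^2\le\big(O(L^{3/2}\sqrt m/\tau)\big)^L.\tag{8}$$

Indeed, the second moment matrix of $\bigotimes B_i^{\otimes l_i}$ has Frobenius norm $\prod_i(E(B_i\cdot B_i')^{2l_i})^{1/2}\le O(Lm)^{L/2}$, where the $B_i'$ are independent copies.

Finally, if $x$ is Gaussian with covariance $\Theta(n)\mathrm{Id}$ and $\|a\|^2=O(jn\log n)$, then Cauchy–Schwarz gives

$$E|\phi(x+a)|\le n^{O(j)}(E\phi(x)^2)^{1/2}.\tag{9}$$

On $\mathcal E$, and for $1\le j\le J$, this applies to any combination $a$ of $2j$ centered columns of $A_{I_1}$ with coefficients $O(\log n)$.

*The term $T=\emptyset$.* Fix a vector $s$ with entries $O(\log n)$, and let $g\sim N(\bar x+Bs,v\,\mathrm{Id})$. We claim that

$$\Pr[\mathcal E,\ g\in\mathcal G\setminus\mathcal G_0]\le\exp(-\Omega(n^c)).\tag{10}$$

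The Sherman–Morrison formula gives $|\eta_i(g)|\le|B_i^T(B_{-i}B_{-i}^T)^{-1}e(g)|$. The vector multiplying $B_i^T$ has norm $O(n^{-c})$. Use (9) to remove the centered columns of pair $i$ from the mean of $g$. That vector is then independent of $B_i$, and Hoeffding's inequality proves (10).

The density $Z_\emptyset(x)=\Pr[x+Bz^0\in\mathcal G_0]$ lies in $[0,1]$. Let $g\sim N(\bar x+Bz^0,v\,\mathrm{Id})$. Up to an error of at most $1$ in each entry, $g-A_Q\mathbf 1/2$ is independent of $A_Q$. Its entries have second moments $O(n)$, and by Markov's and Hoeffding's inequalities it satisfies the hypotheses of Lemma 9 with probability $1-o(1)$. Together with (10), this shows that the expectation of $|Z_\emptyset-1|_J^2$ is $o(1)$.

*A bound for all $T\ne\emptyset$.* For $l=1$ and $l=t$, Taylor's formula gives $\int\phi\,d\Delta_\eta=\int\phi^{(l)}(s)k_\eta(s)\,ds$, with $k_\eta$ supported in $[-t-1,t+1]$. Let $a_l=\int\sup_{|\eta|\le\eta_0}|k_\eta(s)|\,ds$. Then $a_t\le C^t$. Also $a_1\le C^t\eta_0$, because for $l=1$ the kernel is at most $1$ within distance $\eta_0$ of an integer and at most $\sum_z|P_\eta(z)-P_0(z)|$ elsewhere.

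It follows that $Z_T=\prod_{i\in T}(B_i\cdot\nabla)^l\Phi$ for some $\Phi$ with $|\Phi|\le a_l^j$. Apply (7) with $\tau=3v/4$.

If $j\le n/\log^2n$, then $\|B_T\|^2=O(n/\log n)$. Taking $l=t$ gives $\|Z_T\|_{1/2}\le(C'/R)^{tj}$ with $C'$ independent of $R$. This is at most $n^{-3j}$ for large $R$. For larger $j$, taking $l=1$ gives the bound $n^{-cj/4}$, and there are at most $(e\log^2n)^j$ sets. In both cases

$$\sum_{|T|=j}\|Z_T\|_{1/2}\le n^{-cj/8}.$$

This proves the first assertion. As $|\Phi|_J\le2^J\|\Phi\|_{1/2}$, it also shows that the terms with $j>J$ contribute $o(1)$ to $|Z-1|_J$.

*The terms with $1\le j\le J$.* Put $\rho=1-1/J$ and $\tau=(1-\rho^2)v=\Theta(n/J)$, so that $|Z_T|_J\le4\|Z_T\|_\rho$. Estimate (7) with $l=1$ gives $|Z_T*\gamma_\tau|\le1$. It therefore suffices to prove, for $x\sim N(\bar x,\rho^2v\,\mathrm{Id})$, that

$$E\big[\,|Z_T*\gamma_\tau(x)|\,;\ \mathcal E\big]\le n^{-6j}.\tag{11}$$

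Minkowski's inequality over the at most $n^j$ sets of each size will then finish the proof. We have

$$Z_T*\gamma_\tau(x)=E_{z^0}\int_{\mathcal G_0}\psi(x+Bz^0-g;\eta_T(g))\,dg,\qquad\psi(x;\eta)=\int\gamma_\tau(x+B_Ts)\prod_{i\in T}d\Delta_{\eta_i}(s_i).$$

Expand $\psi=\sum_\beta\eta^\beta\psi_\beta$. For complex $\eta$ with $\|\eta\|_\infty\le J^{-1/2}$, the imaginary shift increases $|\gamma_\tau|$ by a factor of at most $e^{j}$. By Cauchy's formula, $|\psi_\beta|$ is at most $n^jJ^{|\beta|/2}$ times an average of densities $\gamma_\tau(\cdot+B_Ts)$. In this average $\|s\|_\infty\le t+1$, and the weights do not depend on $A$.

The terms with $|\beta|>30j/c$ thus contribute at most $n^{-7j}$. In the other terms we may replace $\mathcal G_0$ by $\mathcal G$. By (10) the expected error is $n^{O(j)}\exp(-\Omega(n^c))$.

Next expand each $\eta_T(g)^\beta$ in monomials of $e(g)$. We are left with $n^{O(j)}$ terms, with coefficients of size $n^{O(j)}$, of the form

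$$(\psi_\beta*\Phi)(x+Bz^0),$$

where $|\Phi|\le1$ and $\Phi$ does not depend on $A_{I_1}$. By (9), it suffices to bound the $L^2$ norm of each term after removing the centered columns of the pairs in $T$ from $\bar x$. The evaluation point is then independent of $B_T$.

Taylor expansion in $s$ gives $\psi_\beta=\sum_lc_l\,\partial^l\gamma_\tau$, where $|c_l|\le n^j\prod_i(t+1)^{l_i}/l_i!$. By the moment property of $\Delta_\eta$, we have $c_l=0$ unless every $l_i$ exceeds $2t$.

By (8), the terms with $L\le n^{0.1}$ have total $L^2$ norm at most $n^{O(j)-0.3tj}$. By (7), the others add up to at most $2^{-n^{0.1}}\exp(O(jt^2J))$ on $\mathcal E$. Since $t\to\infty$, inequality (11) follows. ∎

### 5.4 From Gaussian tests to polynomials

Put $k=\lfloor\sqrt J\rfloor$. Fix $u_{I_1}$ and all columns outside $I_2$ so that $\mathcal E$ holds. This fixes $Z$. Let $\Pi$ be the orthogonal projection onto functions of degree at most $k$ in $u_{I_2}$.

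**Lemma 11** *If $R$ is large enough, then, uniformly in the fixed data,*

$$E_{A_{I_2}}\|\Pi(Z\circ X-1)\|_2^2\le O(1)\,E_{u_{I_2}}\big[\,|Z-1|_J^2\,;\ u\text{ typical}\big]+o(1).$$

**Proof** The kernel of $\Pi$ is bounded by $n^{2k}$. The left side is the average over independent $u_{I_2},u'_{I_2}$ of this kernel times

$$E_{A_{I_2}}\big[(Z(X(u))-1)(Z(X(u'))-1)\big].\tag{12}$$

Call the pair $(u,u')$ *typical* if each pair of values has frequency on $I_2$ within a factor $1\pm10^{-5}$ of its probability. This fails with probability $e^{-\Omega(n)}$.

*Atypical pairs.* Consider the vectors $(u_i+h,u_i'+h)$ that occur at least $|I_2|/(2(2R+1)^2)$ times. Suppose they span $R^2$. In each row, the joint law of the two values of $X$ then has atoms $O(1/n)$, and its marginals have atoms $O(n^{-1/2})$. By the bound on the mass of $Z$, (12) is at most $e^{o(n)}$ in absolute value.

If these vectors do not span, then half of all the vectors lie on one line through the origin. This has probability $O(2^n(2R)^{-n/8})$, while (12) is at most $n^me^{o(n)}\le e^{\Gamma n+o(n)}$. For large $R$, the atypical pairs thus contribute $e^{-\Omega(n)}$.

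*One row of a typical pair.* Let $V,V'$ be the entries of $X(u),X(u')$ in one row, each standardized by its own $\bar x$ and $v$. Let $c_{\alpha\beta}=E[H_\alpha(V)H_\beta(V')]$, using the standard orthonormal Hermite polynomials. Their generating function is

$$G(s,s')=Ee^{sV+s'V'-(s^2+s'^2)/2}=\sum_{\alpha,\beta}c_{\alpha\beta}\frac{s^\alpha s'^\beta}{\sqrt{\alpha!\beta!}}.$$

Write the exponential of the parity term $\chi$ as a constant plus a multiple of $(-1)^{\text{row sum}}$. This splits the expectation into two products over the entries $a$ of the row. In the first, the odd cumulants vanish by symmetry. The second is exponentially small, because $|E(-1)^a|\le1/3$. Thus, for complex $|s|,|s'|\le r$ with $r$ at most a small multiple of $\sqrt n$,

$$G(s,s')=\exp\big(\varrho ss'+O(r^4/n)\big)+O(e^{-\Omega(n)}),\qquad|\varrho|\le10^{-4}.$$

Let $\epsilon>0$ be a small constant and $1\le l\le\epsilon n$. Cauchy's estimate with the radii $60\sqrt l$ and $(ln)^{1/4}$ gives

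$$|c_{\alpha\beta}|\le20^{-l}\quad(\alpha+\beta=l),\qquad|c_{l0}|,|c_{0l}|\le(O(l/n))^{l/4}.\tag{13}$$

For $l\le3$ the last two coefficients are exponentially small.

The joint probabilities of the two integer values equal, up to $e^{-\Omega(n)}$, the product of their Gaussian densities times $\sum_{\alpha+\beta\le\epsilon n}c_{\alpha\beta}H_\alpha H_\beta$. To see this, use Fourier inversion. At standardized frequencies up to $\sqrt{\epsilon n}$, Cauchy's estimate with radius $60\sqrt{\epsilon n}$ shows that the Taylor remainder of $G$ is exponentially small. At larger frequencies the transform of the approximation is exponentially small by (13).

The true characteristic function is also exponentially small on the rest of its period. Indeed, the value pairs $(0,0)$, $(1,0)$ and $(0,1)$ each occur $\Omega(n)$ times, and in each of the two products one of them has a factor bounded away from $1$ in modulus. The same argument approximates the marginals.

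Multiply these approximations over the $m$ rows and sum against $Z$. By the bound on the mass of $Z$, the error remains $e^{-\Omega(n)}$. So (12) is approximated by a bilinear form in the two Hermite coefficient vectors of $Z-1$. Its matrix is the tensor product of the truncated matrices $(c_{\alpha\beta})$.

By (13), the matrix $(4^{\alpha+\beta}c_{\alpha\beta})$ has norm $1+O(1/n)$. The form is therefore bounded by $O(1)\|\cdot\|_{1/4}\|\cdot\|_{1/4}$. Since $\|Z-1\|_{1/2}\le3$, deleting the coefficients of degree above $J$ changes it by $O(2^{-J})=o(n^{-2k})$. What remains is exactly

$$E_{A_{I_2}}\big[F_u(X(u))F_{u'}(X(u'))\big],\tag{14}$$

where $F_u$ is the Hermite expansion of $Z-1$ up to degree $J$. Put $F_u=0$ for atypical $u$.

*The polynomial part.* We claim that $EF_u(X(u))^2=O(|Z-1|_J^2)$. For $\alpha,\beta\le J$, the Hermite product formula bounds the $l$th Hermite coefficient of $H_\alpha H_\beta$ by $(2\sqrt J)^l$. By (13), the matrix $(E[H_\alpha(V)H_\beta(V)])_{\alpha,\beta\le J}$ is within $O(J^4/n)$ of the identity. Its first entry is $1$. It is therefore at most

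$$\mathrm{diag}\big(1+O(J^9/n^2),\ 1+2/J,\ \dots,\ 1+2/J\big)$$

in the semidefinite order. A multi-index of degree at most $J$ has at most $J$ nonzero entries, so taking tensor products proves the claim.

As $|Z-1|_J\le3\cdot2^J$, we may extend the average of (14) to all pairs at a cost of $e^{-\Omega(n)}$. Its average against the kernel is then the expected squared norm of the projection of $u\mapsto F_u(X(u))$. Projection does not increase the norm, and the claim finishes the proof. ∎

### 5.5 Proof of Theorem 1

Average Lemma 11 over $u_{I_1}$ and the other columns, and apply Lemma 10. By Markov's inequality, with probability $1-o(1)$ over $A$,

$$|E_\mu[q\cdot(Z\circ X)]-E_\mu q|\le o(1)\|q\|_2$$

for all $q$ of degree at most $k$. Taking $q=1$ shows that the normalizing constant is $1+o(1)$. Property (S1) follows.

Call a state $(g,u)$ regular if $u\in\Omega$. If it is not regular, some coordinate of $\tilde u$ in $I_1$ is within $t$ of the end of its range. The number of such coordinates has degree one and $L^2(\mu)$ norm $o(1)$. So states are regular with probability $1-o(1)$.

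The restriction (6) involves only $g$ and $u$. Given the state, the cells of $\tilde u$ are therefore independent, and $\tilde u=u$ on $I_2$. On the $i$th pair $C$ of $I_1$, the value $a=u_C-(z,-z)$ has probability proportional to $\mu_C(a)P_{\eta_i}(z)$.

The ratio $\mu_C(a)/\mu_C(u_C)$ is $e^{O(t)}$, and so at most $n^{c/8}$ by the choice of $c'$. Also $P_{\eta_i}(z)/P_{\eta_i}(0)\le4n^{-c/4}$ for $z\ne0$, and $|\Omega_C|=O(\log^2n)$. Hence (S2) holds with $s=n^{-c/9}$.

Both sources thus exist with probability $1-o(1)$, and Theorem 8 gives part (i).

For part (ii), suppose a branch-and-cut tree for (1) has a positive lower bound. Setting $v=v'=0$ turns its split cuts into split cuts for $P$ and makes all its leaves empty. The result is a proof of $P=\emptyset$ of the same size, and part (i) applies. ∎
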